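# Deferred Acceptance under M$^\natural$-Concave Preferences: A Randomized Subquadratic Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the computation of stable matchings when the preferences and distributional constraints of hospitals are represented by an M$^\natural$-concave payoff function. Kojima, Tamura, and Yokoo (2018) obtain the doctor-optimal stable matching of a market with $n$ contracts from $O(n^2)$ evaluations of this function. Under the same assumptions, which include strict doctor preferences and unique hospital choices, we give a randomized algorithm that finds this matching with $O(n^{2-\delta})$ evaluations and errs with probability at most $2^{-n^\delta}$. Here $\delta>0$ is an absolute, though very small, constant. The bound depends neither on the size of the payoffs nor on the number of stages of deferred acceptance. Its main ingredient is a look-ahead method that lets us process offers in batches even when they form one long rejection chain.

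**JEL Classification:** C78, D47, D63

**Keywords:** matching with contracts, matching with constraints, M$^\natural$-concavity, deferred acceptance, query complexity.

## 1 Introduction

Many matching markets restrict how doctors may be distributed over hospitals, for example through regional caps or diversity requirements. Kojima, Tamura, and Yokoo (2018), henceforth KTY, show that a wide range of such restrictions can be combined with the hospitals' preferences into one M$^\natural$-concave payoff function $f$. The generalized Deferred Acceptance (DA) mechanism is then strategyproof for doctors and selects the doctor-optimal stable matching. Their Theorem 1 states that, with $n$ contracts, this matching can be computed from $O(n^2)$ evaluations of $f$.

The quadratic bound has a simple source. A new offer may displace any contract that the hospitals hold, so KTY try each of them in turn. A natural remedy is to share this work among many offers. However, DA may run for a linear number of stages with one new offer in each, and that offer is unknown until the preceding rejection has been determined. Even an excellent method for maximizing $f$ therefore does not by itself speed up DA.

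This paper shows that the exponent can nevertheless be lowered. We compute the DA outcome with $O(n^{2-\delta})$ evaluations and exponentially small error probability, under exactly the assumptions of KTY.

The idea is to forecast the rejection chain. We first build a nested family of hypothetical offer sets, each of which leaves only a few contracts waiting to be offered. These sets cut the market into layers. Working from the top layer down, we then compute a small set that must contain the next offers of the true chain. Most of the work for a forecast offer is confined to one layer, and its effect on the other layers is computed in batches. The method needs only some polynomial saving on a batch of offers, and we supply a self-contained procedure that provides one.

The result has three limitations. First, $\delta$ is far too small to matter in practice. Second, the algorithm can err, although Section 5 explains why this is unavoidable. Third, like KTY, we measure market size by the number of contracts. With $|D|$ doctors, their argument also gives the bound $O(n|D|)$, and ours improves on that bound only when $|D|$ is of larger order than $n^{1-\delta}$. This includes all markets in which every doctor has a nonempty list of bounded length.

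Section 2 sets out the model. Section 3 proves the main theorem, taking the batch procedure as given, and Section 4 constructs that procedure. Section 5 discusses errors, incentives, and an extension. Section 6 concludes. The longer proofs are in the appendix.

### Related literature

The closest work is KTY, which builds on Gale and Shapley (1962), Hatfield and Milgrom (2005), and the discrete-concave markets of Fujishige and Tamura (2006). Recent papers extend this framework to indifferences (Kawase and Sato, 2026), random allocations (Imamura and Kawase, 2026), and general distributional preferences (Echenique, Mekonnen, and Yenmez, 2026). We know of no earlier subquadratic bound for KTY's problem.

Faster stable matching has been studied in other models. Feder, Megiddo, and Plotkin (2000) give a parallel algorithm for the marriage problem, and Künnemann, Moeller, Paturi, and Schneider (2015) treat succinctly represented preferences. In the latter work "quadratic" refers to the number of agents, and so corresponds to a linear number of contracts.

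A single choice of the hospitals is a maximization of an M$^\natural$-concave function. The standard method is the quadratic greedy algorithm (Dress and Wenzel, 1990; Paes Leme, 2017). Oki and Sakaue (2023) speed up such problems when a good prediction of the optimum is supplied. Our batch procedure borrows several ideas:

- sampling a basis and keeping only the elements that improve it (Clarkson, 1995; Karger, Klein, and Tarjan, 1995);
- repeating random contractions (Karger and Stein, 1996);
- sample compression (Littlestone and Warmuth, 1986);
- binary search in matroid circuits (Nguyễn, 2019; Chakrabarty et al., 2019).

## 2 Model

There are a finite set $D$ of doctors and a set $X$ of $n$ contracts, each involving one doctor. Every doctor strictly ranks her acceptable contracts and signs at most one. We delete unacceptable contracts from $X$ and keep $n$ as an upper bound on its size. We write $S+x$ and $S-x$ for adding and removing an element.

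The hospitals have a payoff function $f:2^X\to\mathbb R\cup\{-\infty\}$ with $f(\emptyset)=0$. A set is **feasible** if its payoff is finite. As in KTY, $f$ is **unique-selecting**: for each $S\subseteq X$, exactly one subset $Ch(S)$ of $S$ maximizes $f$. Let $Re(S)=S\setminus Ch(S)$.

**Definition 1 (M$^\natural$-concavity).** The function $f$ is **M$^\natural$-concave** if, for any $Y,Z\subseteq X$ and $y\in Y\setminus Z$, either $f(Y)+f(Z)\le f(Y-y)+f(Z+y)$, or $f(Y)+f(Z)\le f(Y-y+z)+f(Z+y-z)$ for some $z\in Z\setminus Y$.

In each stage of the **generalized DA mechanism**, every doctor offers her best contract not yet rejected, and the hospitals apply $Ch$ to these offers. The mechanism stops when nothing is rejected. For M$^\natural$-concave $f$, the following facts are in Sections 3 and 4 of KTY or follow directly from them.

- **(F1)** $Ch(S+x)$ equals $Ch(S)$, $Ch(S)+x$, or $Ch(S)+x-y$ for some $y\in Ch(S)$.
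- **(F2)** $Re$ is monotone, $|Re(S+x)|\le |Re(S)|+1$, and $Ch(S\cup Z)=Ch(Ch(S)\cup Z)$.
- **(F3)** The feasible sets are the independent sets of a matroid.
- **(F4)** The mechanism is strategyproof for doctors and yields the doctor-optimal stable matching.

An algorithm knows the doctors' lists and may evaluate $f$ on any subset of $X$. We count these evaluations. The notation $\tilde O$ hides powers of $\log n$.

## 3 Subquadratic computation of the generalized DA outcome

Our main result is the following.

**Theorem 1.** *There are an absolute constant $\delta>0$ and a randomized algorithm with the following property. Suppose that $f$ is M$^\natural$-concave and unique-selecting, with $f(\emptyset)=0$. Then the algorithm evaluates $f$ only $O(n^{2-\delta})$ times, and it returns the doctor-optimal stable matching with probability at least $1-2^{-n^\delta}$.*

The proof uses the next proposition, which is established in Section 4. We call one use of it a **batch**.

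**Proposition 1.** *There are absolute constants $\alpha\in(0,1)$ and $\beta>0$ such that the following holds. Given $S$, $Ch(S)$, and a set $Z$ with $|Z|\le k\le n^\beta$, one can compute $Ch(S\cup Z)$ with $\tilde O(nk^\alpha)$ evaluations and error probability at most $n^{-4}$.*

### 3.1 Pending contracts

For any $S\subseteq X$, let $g(S)$ consist of the contracts that either head a doctor's list or immediately follow a contract of $Re(S)$ in such a list. The contracts in $\partial S=g(S)\setminus S$ are **pending** at $S$. They can be read off from $Ch(S)$ without further evaluations. By (F2),

$$g\text{ is monotone, and }\quad |g(S+x)\setminus g(S)|\le 1. \tag{1}$$

In particular, adding a pending contract never increases the number of pending contracts. An **offer sequence from $S$** is a sequence of contracts, each pending once its predecessors have been added to $S$.

**Lemma 1.** *If $A$ is the set of contracts of an offer sequence from $\emptyset$ and $\partial A=\emptyset$, then $Ch(A)$ is the DA outcome.*

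*Proof.* By induction and (F2), the contracts offered in the first $t$ stages of DA form the set $g^t(\emptyset)$, and the hospitals then hold $Ch(g^t(\emptyset))$. These sets increase to the least set $A^*$ with $g(A^*)\subseteq A^*$. Monotonicity keeps every offer sequence from $\emptyset$ inside $A^*$. Since $g(A)\subseteq A$, we also have $A^*\subseteq A$. □

A single offer is cheap if we know the choice from a slightly larger set.

**Lemma 2.** *Suppose that $S+x\subseteq U$ and that $Ch(S)$ and $Ch(U)$ are known. Then $Ch(S+x)$ can be found with at most $|U\setminus S|+2$ evaluations.*

*Proof.* A contract $y$ displaced in (F1) lies in $Re(U)\setminus Re(S)$. This set is known, and it has at most $|U\setminus S|$ elements by (F2). Compare the remaining alternatives in (F1). □

### 3.2 Looking ahead

Let $A=V_0\subseteq V_1\subseteq\dots\subseteq V_K=X$ be sets with $|\partial V_i|\le q$ for every $i$. We call $L_i=V_i\setminus V_{i-1}$ the $i$-th **layer**.

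Fix $i\ge1$ and a set $F\subseteq X\setminus A$. To **close** a set means to add pending contracts that belong to $F\setminus V_i$ for as long as there are any. By monotonicity, the result does not depend on the order. Let $S^0$ be the closure of $V_{i-1}$, and let $S^{t+1}$ be the closure of $S^t\cup(\partial S^t\cap L_i)$. Define the **forecast**

$$\Phi_i(F,t)=S^t\cap L_i .$$

This simulation treats all lower layers as already offered, and it counts only the rounds spent in layer $i$.

**Lemma 3.**

*(a) The forecast $\Phi_i(F,t)$ has at most $qt$ elements. It depends on $F$ only through $F\setminus V_i$, and it is monotone in $F$ and $t$.*

*(b) Consider an offer sequence from $A$ whose contracts outside $V_i$ all belong to $F$. If it has at most $t$ contracts in $L_i$, then they all belong to $\Phi_i(F,t)$.*

*Proof.* (a) The simulation adds only pending contracts to $V_{i-1}$, so at most $q$ contracts are ever pending. Each round therefore adds at most $q$ contracts of $L_i$. Monotonicity follows from (1).

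(b) We show by induction that a prefix with $j$ contracts in $L_i$ is contained in $S^j$. Since $A\subseteq S^0$, the contract $x$ following such a prefix lies in $g(S^j)$. If $x\in V_{i-1}$, then $x\in S^0$. If $x\notin V_i$, then $x\in F$, and $x\in S^j$ because $S^j$ is closed. If $x\in L_i$, then $x\in S^{j+1}$. □

We do not know in advance which layers the true chain will visit. The algorithm therefore lengthens the forecast for a layer only after the chain has used it up.

### 3.3 The algorithm

Let

$$q=\lceil n^\zeta\rceil,\qquad K=q^2,\qquad \lambda=\lceil q^{6/(1-\alpha)}\rceil,\qquad k=2qK\lambda,$$

where the constant $\zeta>0$ is so small that $k\le n^{\min\{\beta,1/2\}}$ for all large $n$. For bounded $n$ we use KTY's algorithm.

**Algorithm 1.**

**Step 1.** Set $A=\emptyset$. While more than $q$ contracts are pending at $A$, add $q$ of them to $A$ in one batch.

**Step 2.** Set $W=A$. Until $W=X$, add to $W$, in one batch, a set of $\min\{q,|X\setminus W|\}$ new contracts that contains $\partial W$. From the resulting chain, select sets $A=W_0\subseteq\dots\subseteq W_K=X$ with $|W_i\setminus W_{i-1}|\le n/K+q$.

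**Step 3.** Repeat the following **epoch**. Set $V_i=W_i\cup A$, $F=\emptyset$, and $t_1=\dots=t_K=\lambda$. Perform $K$ **sweeps**, each consisting of (a) and (b), and then replace $A$ by $A'$.

- (a) For $i=K,K-1,\dots,1$, add $\Phi_i(F,t_i)$ to $F$.
- (b) Obtain $A'$ from $A$ by adding pending contracts of $F$ for as long as possible. If $\partial A'=\emptyset$, return $Ch(A')$. Otherwise choose a contract of $\partial A'$, let $L_i$ be its layer, and increase $t_i$ by $\lambda$.

*Proof of Theorem 1.* Assume for now that every batch is answered correctly. The sets $A$ and $A'$ always come from offer sequences from $\emptyset$. By Lemma 1 and (F4), the returned matching is the desired one.

*Few pending contracts.* Suppose that Step 2 adds $Z\supseteq\partial W$ to $W$. Then $\partial(W\cup Z)\subseteq g(W\cup Z)\setminus g(W)$, which has at most $q$ elements by (1). Thus Step 2 is well defined and $|\partial W_i|\le q$.

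In Step 3, the set $A$ arises from $W_0\subseteq W_i$ by an offer sequence. Add this sequence to $W_i$ in order. Each contract is either already present or pending, by monotonicity. Hence $|\partial V_i|\le q$, and Lemma 3 applies.

*Size of the forecast.* Within an epoch, $F$ and the numbers $t_i$ only grow. By Lemma 3(a), $F\cap L_i$ equals the latest forecast for layer $i$. Consequently $|F|\le q\sum_i t_i\le 2qK\lambda=k$.

*Progress.* Suppose that (b) chooses $x\in\partial A'\cap L_i$. Then $x\notin F$. Append $x$ to the offer sequence that produced $A'$ from $A$. The set $F\setminus V_i$ has not changed since layer $i$ was treated in this sweep. If $|A'\cap L_i|<t_i$, Lemma 3(b) would therefore put $x$ in $F$. So $|A'\cap L_i|\ge t_i$ whenever $t_i$ is about to be increased.

Since $A'$ grows with $F$, after $K$ sweeps we have

$$|A'\setminus A|\ge\sum_i(t_i-\lambda)=K\lambda .$$

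Thus there are at most $n/(K\lambda)+1=O(nq/k)$ epochs.

*Cost of an epoch.* We know every $Ch(V_i)$ at the start of an epoch, and we update these choices with $O(K)$ batches at its end.

When a sweep reaches layer $i$, we know $Ch(V_i\cup F)$: it comes from layer $i+1$, or equals $Ch(X)$ if $i=K$. One batch gives $Ch(V_{i-1}\cup F)$. We then run the simulation defining $\Phi_i$ one contract at a time, keeping its current set $S$ inside $V_{i-1}\cup F$. To add a contract $x$, we proceed as follows.

- If $x\notin F$, then $x\in L_i$. We put $x$ into $F$ and update $Ch(V_{i-1}\cup F)$ by Lemma 2 with $U=V_i\cup F$. This costs $O(n/K)$ evaluations and happens at most $k$ times in the whole epoch.
- We compute $Ch(S+x)$ by Lemma 2 with $U=V_{i-1}\cup F$, at a cost of at most $k+2$ evaluations.

After layer 1 we know $Ch(A\cup F)$, so each addition in (b) also costs at most $k+2$ evaluations. Each simulation, and each execution of (b), makes at most $k$ additions. An epoch therefore costs

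$$O(kn/K)+\tilde O(K^2nk^\alpha)+O(K^2k^2).$$

*Total cost.* Multiplying by the number of epochs gives

$$\tilde O\left(n^2/q+n^2q^5k^{\alpha-1}+nq^5k\right)=\tilde O(n^2/q),$$

because $q^6\le k^{1-\alpha}$ and $k\le\sqrt n$. Steps 1 and 2 use $O(n/q)$ batches of size at most $q$, which cost $\tilde O(n^2q^{\alpha-1})$ in all. The total is $\tilde O(n^{2-\zeta(1-\alpha)})$.

We abort any run that exceeds the bounds above or becomes inconsistent. A run with correct batches uses $O(n)$ of them, so a run fails with probability $O(n^{-3})$. Set $\delta=\zeta(1-\alpha)/3$, make $O(n^\delta)$ independent runs, and return the most frequent answer. The Chernoff bound gives the stated error probability. □

Given Proposition 1, this argument uses only (F1) and (F2). The full strength of M$^\natural$-concavity is needed only for the batches.

## 4 Processing a batch of offers

A batch of $k$ offers causes at most $k$ new rejections. We find them by solving a problem of rank about $k$.

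### 4.1 Reduction to a valuated matroid

**Definition 2 (valuated matroid).** A real-valued function $\omega$ on all $k$-subsets (**bases**) of a finite set is a **valuated matroid** of rank $k$ if, for every $(k-1)$-set $S$ and $(k+1)$-set $U$,

$$\max_{u\in U\setminus S}\ [\omega(S+u)+\omega(U-u)]\quad\text{is attained at least twice.}\tag{2}$$

It is **generic** if distinct bases have distinct values. Its **contraction** by a set $J$ is the function $B\mapsto\omega(B\cup J)$.

A **scan** computes $\omega(S+v)$ for one set $S$ and all $v$ in a set $P$. If the original valuated matroid has rank $\kappa$, we assign the **cost** $|P|+\kappa$ to a scan of it or of any contraction. In particular, one value costs $\kappa+1$.

**Lemma 4.** *Suppose that $S$, $Ch(S)$, and $Z$ are given, with $|Z|\le\kappa$. There is a generic valuated matroid of rank $\kappa$, on at most $n+\kappa$ elements, whose optimal basis determines $Ch(S\cup Z)$. A scan can be carried out with $O(\log n)$ evaluations of $f$ per unit of cost.*

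For the rest of this section, $\kappa$ is a power of two and $n$ bounds the size of the ground set. We call a quantity **negligible** if it is at most $\kappa^{O(1)}\sqrt n$, up to a constant factor.

### 4.2 Two tests

An **instance** consists of a contraction $\omega$ of rank $k$, a basis $Y$, and a set $P$ of other elements. For $v\in P$ and $y\in Y$, put

$$a(v,y)=\omega(Y-y+v)-\omega(Y),\qquad \nu(v)=\max_{y\in Y}a(v,y).$$

The unique maximizer $y$ is the **class** of $v$. The element $v$ is **improving** if $\nu(v)>0$. We want to find the improving elements with much fewer than $k$ values per element.

To **restrict** a basis $B$ to $B'\subseteq B$ means to contract $B\setminus B'$ and take $B'$ as the new basis. If $Y$ is restricted to a random half, an improving element remains improving whenever its class is retained, which has probability $1/2$. The next two lemmas allow us to beat $1/2$. The first is useful when few classes are well populated.

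**Lemma 5.** *Let $B\subseteq P$ be a basis of non-improving elements, and let $z$ be improving. Then $\omega(B-w+z)>\omega(B)$ for some $w\in B$. If no element of $B$ has the class of $z$, there are at least two such $w$.*

*Proof.* Put $c(w)=\omega(B-w+z)-\omega(B)$. Apply (2) to $Y-y$ and $B+z$. For every $y\in Y$, the largest of the numbers

$$a(z,y),\qquad a(w,y)+c(w)\quad(w\in B)$$

occurs at least twice. Taking $y$ to be the class of $z$ gives $a(w,y)+c(w)\ge\nu(z)>0$ for some $w$. Hence $c(w)>0$.

Suppose that this is the only $w$ with $c(w)>0$, and that its class $y'$ differs from $y$. Then $a(w,y')+c(w)>\nu(z)\ge a(z,y')$, while all the other numbers for $y'$ are negative. The maximum for $y'$ is unique, a contradiction. □

The second test is useful when many classes are well populated. Fix $T\subsetneq Y$ and $y_0\in Y\setminus T$. For each $i\in T$, fix two distinct non-improving elements $w_i^0,w_i^1$ of class $i$. For $b\in\{0,1\}^T$, define

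$$S_b=\{w_i^{b_i}:i\in T\}\cup\big(Y\setminus(T+y_0)\big),$$

$$\sigma_b(v)=\omega(S_b+v)-\omega(S_b+y_0)-\nu(v),\qquad \rho_i(b)=\sigma_b(w_i^{1-b_i}).$$

We set $\sigma_b(v)=-\infty$ for $v\in S_b$. Rank the members of $T$ by decreasing $\rho_i(b)$, breaking ties in a fixed order.

**Lemma 6.** *Suppose that $b$ and $b'$ differ only in coordinate $i$. Then $\rho_i(b)=\rho_i(b')$, and $i$ has the same position in the two rankings. Every improving element $z$ of class $i$ satisfies $\max\{\sigma_b(z),\sigma_{b'}(z)\}\ge\rho_i(b)$.*

*Proof.* Regard each $y\in Y$ as a member of class $y$, with $\nu(y)=0$. On $Y\cup P$, let

$$\omega^\circ(B)=\omega(B)-\omega(Y)-\sum_{v\in B}\nu(v).$$

We have $\omega^\circ(Y-y+v)\le0$, with equality exactly when $y$ is the class of $v$. By Property 2 in Appendix A, $Y$ maximizes $\omega^\circ$, and the maximizers are the bases of a matroid. In this matroid each element is parallel to its class. Thus $\omega^\circ(B)=0$ if $B$ contains one element of every class, and $\omega^\circ(B)<0$ otherwise. In particular, $\sigma_b(v)=\omega^\circ(S_b+v)$.

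Let $S=S_b-w_i^{b_i}$. Both $\rho_i(b)$ and $\rho_i(b')$ equal $\rho:=\omega^\circ(S+w_i^0+w_i^1)$. For $v$ outside $S+w_i^0+w_i^1+y_0$, apply (2) to this set and $S+v$. The largest of

$$\sigma_b(v),\qquad\sigma_{b'}(v),\qquad \rho+\omega^\circ(S+y_0+v)$$

occurs at least twice.

For $v=z$ the third number equals $\rho$, which proves the last assertion. For $v=w_j^{1-b_j}$ with $j\ne i$, it is less than $\rho$. So if either $\rho_j(b)$ or $\rho_j(b')$ is at least $\rho$, the two are equal. The same indices therefore precede $i$ in both rankings. □

### 4.3 Halving the rank

We shall derive instances from one another by halving the rank. An element of an instance is **clean** if it is non-improving there and in every instance from which this one was derived. Cleanliness can be tested at cost $O(\kappa^2)$. Let $N\subseteq P$ denote the set of clean elements.

**Lemma 7.** *For each constant $\varphi\in(0,1)$ there is a randomized procedure for instances whose rank $k\ge64$ is a power of two. It drops each element of $P$, flags it, or passes it to one of $O(1)$ new instances of rank $k/2$. Say that an element survives if it is flagged or is improving in its new instance. Then:*

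*(a) each improving element survives with probability at least $p=0.501$;*

*(b) the expected number of surviving clean elements is at most $\varphi|N|$ plus a negligible term;*

*(c) the cost is $O(|P|)$ plus a negligible term.*

*The hidden constants depend on $\varphi$ only.*

It is essential that $p$ does not depend on $\varphi$. The small advantage over $1/2$ then compounds into a polynomial saving.

**Lemma 8.** *There are an absolute constant $\alpha\in(0,1)$ and a randomized procedure that, for any instance whose rank $k$ is a power of two, returns a subset of $P$. Each improving element is returned with probability at least $1/2$. Up to negligible terms, the expected number of clean elements returned is at most $|N|/8$, and the cost is $O(k^\alpha|P|)$.*

*Proof.* Since $p>1/2$, we can fix an integer $\ell$ such that $\tau=\lceil4p^{-\ell}\rceil$ satisfies $2\tau<2^\ell$. Put

$$\alpha=\frac{\log_2(2\tau)}{\ell},\qquad\varepsilon=\frac1{4\tau^2},\qquad\varphi=\frac\varepsilon\ell .$$

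We prove the lemma by induction, with $\varepsilon$ in place of $1/8$. If $k<64\cdot2^\ell$, use $k$ scans and return exactly the improving elements.

Otherwise, a **trial** applies Lemma 7 through $\ell$ levels and calls the procedure recursively on each resulting instance. It returns all flagged elements and all elements returned by these calls. A **pass** returns the union of $\tau$ independent trials. The procedure makes two passes, the second with $P$ replaced by the output of the first.

A trial returns a given improving element with probability at least $p^\ell/2$. A pass misses it with probability at most $e^{-2}$, so two passes retain it with probability at least $1-2e^{-2}>1/2$.

A clean element returned by a trial either survives some level while still clean, or is clean in its last instance and is returned by the recursive call. The instances at one level have disjoint sets $P$. Apart from additive terms, a trial therefore returns at most $(\ell\varphi+\varepsilon)|N|=2\varepsilon|N|$ clean elements in expectation. Two passes return at most $(2\tau\varepsilon)^2|N|=\varepsilon|N|$.

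The cost per element satisfies $c(k)\le2\tau\,(c(k/2^\ell)+O(1))$, so $c(k)=O(k^\alpha)$. Each call makes $O(1)$ recursive calls and $O(1)$ uses of Lemma 7, and the depth is $O(\log\kappa)$. The additive terms thus grow by a factor $\kappa^{O(1)}$ and remain negligible. □

*Proof of Proposition 1.* Let $\kappa$ be the least power of two that is at least $k$, and take the valuated matroid of Lemma 4. Draw $\kappa+\lceil\sqrt n\rceil$ elements at random (all of them, if there are fewer). Find the optimal basis $Y$ of this sample at negligible cost by Property 2, and let $P$ consist of the unsampled elements.

An improving element belongs to the optimal basis of the sample enlarged by that element. By symmetry, the expected number of improving elements is therefore at most $\kappa\sqrt n$. Moreover, every element of the overall optimal basis $B^*$ is in $Y$ or is improving. Indeed, for $z\in B^*\setminus Y$, (2) gives a $y\in Y\setminus B^*$ with

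$$\omega(B^*)+\omega(Y)\le\omega(B^*-z+y)+\omega(Y-y+z),$$

and genericity gives $\omega(B^*-z+y)<\omega(B^*)$.

Run Lemma 8 independently $O(\log n)$ times, and keep in $P$ only the elements returned in at least a quarter of the runs. By Markov's inequality, the expected number of non-improving elements is at least halved, up to a negligible term. Do this $\lceil\log_2n\rceil$ times.

By the Chernoff bound, all improving elements remain with probability at least $0.9$. The expected final size of $P$ is negligible, so with probability at least $0.9$ it is within ten times this negligible bound. In that case we optimize over $Y\cup P$ directly, and otherwise we return $Y$.

This finds $B^*$ with probability at least $0.8$. The best result of $O(\log n)$ repetitions is $B^*$ with probability at least $1-n^{-4}$. The total cost is $\tilde O(n\kappa^\alpha+\kappa^{O(1)}\sqrt n)$, which is $\tilde O(nk^\alpha)$ when $k\le n^\beta$ and $\beta$ is small enough. □

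## 5 Discussion

### 5.1 Errors and incentives

The error probability in Theorem 1 cannot be made zero.

**Proposition 2.** *Let $n\ge2$. There is a market with $n$ contracts, satisfying the assumptions of Theorem 1, on which every algorithm that is always correct makes at least $\lfloor n^2/4\rfloor$ evaluations.*

The effect of errors on incentives is very small. Replace the output by the empty matching whenever it is not a feasible matching. For every report, the algorithm agrees with DA except with probability $2^{-n^\delta}$. By (F4), a doctor whose utilities lie in $[0,1]$ can therefore gain at most $2\cdot2^{-n^\delta}$ in expectation by misreporting.

### 5.2 Doctors who sign several contracts

Suppose instead that the doctors have known choice functions satisfying substitutability and the law of aggregate demand. Let $Re_D$ be their joint rejection function, and put $g(S)=X\setminus Re_D(X\setminus Re(S))$. This map satisfies (1), and its iterates from $\emptyset$ are the cumulative offers of doctor-proposing DA. Section 3 then applies unchanged. The DA outcome of such a many-to-many market can thus be computed with the same number of evaluations of $f$ and the same error probability.

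## 6 Conclusion

We showed that, with an exponentially small probability of error, the doctor-optimal stable matching under M$^\natural$-concave preferences can be found with a truly subquadratic number of payoff evaluations. The sequential nature of rejection chains is not an obstacle, because any polynomial saving on batches of offers carries over to the whole mechanism.

Two questions remain. One is the best possible exponent, which we have made no attempt to optimize. The other is whether $\tilde O(n|D|^{1-\delta})$ evaluations suffice, which would extend the improvement to markets with few doctors and very long lists.

## Appendix

## A Properties of M$^\natural$-concave functions and valuated matroids

**Property 1** (Murota, 2003, Chapter 6; Murota and Shioura, 2018). *M$^\natural$-concavity of set functions is preserved by complementing the argument, by adding elements on which the value does not depend, and by the convolution $U\mapsto\max_{J\subseteq U}[f_1(J)+f_2(U\setminus J)]$. The restriction of a finite-valued M$^\natural$-concave function to the $k$-subsets is a valuated matroid.*

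**Property 2** (Dress and Wenzel, 1990, 1992). *Contractions of a valuated matroid, and its sums with additive functions, are valuated matroids. A basis that no single exchange improves is optimal. The optimal bases are the bases of a matroid. In rank $k$, an optimal basis within a set $U$ can be found from $O(k|U|)$ values.*

**Property 3** (Reijnierse, van Gellekom, and Potters, 2002; Fujishige and Yang, 2003). *A finite-valued $f$ is M$^\natural$-concave if and only if, for all $S$ and distinct $i,j,l\notin S$,*

$$f(S+i+j)+f(S)\le f(S+i)+f(S+j),$$

$$f(S+i+j)+f(S+l)\le\max\{f(S+i+l)+f(S+j),\ f(S+j+l)+f(S+i)\}.$$

## B Proofs

### B.1 Proof of Lemma 4

We may assume $Z\cap S=\emptyset$. Let $I=Ch(S)$ and $E=I\cup Z$. By (F2), $Ch(S\cup Z)=Ch(E)$ and $|Re(E)|\le\kappa$.

Order $E$ with $I$ first, and give its $j$-th element the weight $\pi=2^{|E|-j}$. For $U\subseteq E$, let $G(U)$ be the feasible subset of $U$ chosen greedily in this order. It is the unique feasible subset of maximum weight. For a sufficiently large $\Lambda$, define

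$$\tilde f(U)=\max_{J\subseteq U}\,[f(J)-\Lambda\pi(U\setminus J)]=f(G(U))-\Lambda\pi(U\setminus G(U)).$$

This function is finite, and it is M$^\natural$-concave by Property 1. It agrees with $f$ on feasible sets and is smaller than $f(G(U))$ at an infeasible set $U$. Hence its unique maximizer is $Ch(E)$.

Add $\kappa$ dummy elements and number all elements. For each $\kappa$-set $B$, put

$$\omega(B)=\tilde f(E\setminus B)+\eta\sum_{v\in B}2^{\,\mathrm{number}(v)},$$

where $\eta>0$ is sufficiently small. By Properties 1 and 2, this is a generic valuated matroid. Its optimal basis meets $E$ in $Re(E)$. We need not know $\Lambda$ or $\eta$. Our procedures only compare sums and differences of boundedly many values, and they do so lexicographically.

Now consider a scan with fixed set $S'$ and variable element $v\in P$. Let $U=E\setminus S'$. The set $G=G(U)$ contains $I\setminus S'$, so $\kappa$ evaluations determine it, and $|U\setminus G|\le\kappa$.

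If $v\notin G$, then $G(U-v)=G$. If $v\in G$, then by (F3) we have $G(U-v)=G-v+x$, where $x$ is the first element of $U\setminus G$ whose fundamental circuit contains $v$. If there is no such $x$, then $G(U-v)=G-v$.

For $Q\subseteq G$, the circuit of $x$ meets $Q$ exactly when $(G\setminus Q)+x$ is feasible. Start with $Q=P\cap G$ and go through the elements $x\in U\setminus G$ in order. While the circuit of $x$ meets $Q$, locate a common element by binary search, record $x$ as its replacement, and delete it from $Q$. This takes $O(\kappa+|P|\log n)$ evaluations. One more evaluation for each $v$ completes the scan. □

### B.2 Proof of Lemma 7

Choose an integer $\Gamma\ge2$ so large that $r=\lceil1024\,\Gamma\ln(2/\varphi)\rceil$ satisfies

$$r\,e\Gamma\,e^{-\varphi(\Gamma-1)/4}\le\varphi/4. \tag{3}$$

Choose an integer $u$ with $re^{-u/128}\le1/2000$. Put $m=\Gamma k$ and $m'=2(64m)^2$.

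The procedure has at most $r$ rounds and flags whatever remains after them. Within a round, $P$ and $N$ refer to the elements that have not yet been passed on.

**Step 1.** Examine the elements of $P$ in random order until $m'$ clean ones are found, examining at most $\lceil2m'\sqrt n\rceil$ elements. If too few are found, flag all of $P$ and stop. Otherwise the clean elements found form a uniformly random ordered **sample** of $N$. Let $R$ be its first $m$ members.

**Step 2.** If $R$ meets more than $k/2$ classes, go to Step 3. Otherwise compute the optimal basis $B$ within $R$, drop its elements, pass all other elements to the following instance, and stop.

- With probability $1/5$, restrict $Y$ to a set of $k/2$ classes that includes all those met by $R$.
- With probability $4/5$, restrict $B$ to a uniformly random half of its elements.

**Step 3.** Let $T$ consist of the $k/4$ classes that are most frequent in the sample. If one of them occurs fewer than twice, end the round. Otherwise let $w_i^0,w_i^1$ be the first two sample members of class $i\in T$, and choose $y_0\in Y\setminus T$.

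For $b\in\{0,1\}^T$, let $M_b$ consist of the first $k/64$ classes in the ranking of Lemma 6, and put $\theta_b=\min_{i\in M_b}\rho_i(b)$. Call $v$ **high at $b$** if $\sigma_b(v)+\nu(v)>\theta_b$. The left side equals $\omega(S_b+v)-\omega(S_b+y_0)$, so one scan identifies all high elements. The **rate** of $v$ is the probability that it is high at a uniformly random $b$.

Draw $u$ independent vectors $b$, and **select** the elements that are high at no more than $3u/16$ of them. Then draw a fresh $b$. Let $Y_1$ be a uniformly random $k/2$-subset of $Y$ containing $M_b$, and let $Y_2$ be a uniformly random $k/2$-subset of $Y$ disjoint from $M_b$. The selected elements are passed to the restrictions of $Y$ to $Y_1$ and $Y_2$, as follows.

- With probability $1/8$, all of them go to $Y_1$.
- Otherwise, those that are high at $b$ go to $Y_1$ and the others go to $Y_2$.

The unselected elements remain for the next round.

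Each round makes $O(1)$ scans of $P$ and otherwise has negligible cost. At most $2r+1$ instances are created. This proves (c).

**Proof of (a).** Fix an improving element $z$, of class $i$. It is never dropped.

Suppose that $z$ is passed on in Step 2. If $R$ meets class $i$, Lemma 5 gives survival probability at least $\frac15+\frac45\cdot\frac12=\frac35$. Otherwise Lemma 5 provides two suitable elements of $B$. A random half misses both with probability at most $1/4$, so the survival probability is at least $\frac45\cdot\frac34=\frac35$.

Suppose that $z$ is selected in Step 3 and has rate at most $1/4$. It survives if $i$ belongs to the set $Y_1$ or $Y_2$ to which it goes.

If $i\in T$, pair each $b$ with the vector $b'$ that differs from it in coordinate $i$. By Lemma 6, $i\in M_b$ exactly when $i\in M_{b'}$. In that case $\theta_b,\theta_{b'}\le\rho_i(b)$. Since $\nu(z)>0$, Lemma 6 shows that $z$ is high at one of the two vectors at least. Conditional on $i\in M_b$, it therefore survives with probability at least $\frac18+\frac78\cdot\frac12=\frac9{16}$.

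For any $b$ with $i\notin M_b$, class $i$ belongs to $Y_1$ with probability $31/63$ and to $Y_2$ with probability $32/63$. The overall probability that $z$ goes to $Y_1$ is at most $\frac14+\frac18=\frac38$. Its survival probability is thus at least

$$\frac9{16}\Pr[i\in M_b]+\frac{32}{63}\Pr[i\notin M_b]-\frac1{63}\cdot\frac38\ \ge\ \frac{253}{504}.$$

By Hoeffding's inequality, the probability that $z$ is ever selected while its rate exceeds $1/4$ is at most $re^{-u/128}\le1/2000$. Since $\frac{253}{504}-\frac1{2000}>0.501$, part (a) follows.

**Proof of (b).** Restricting $Y$ cannot make a clean element improving. A clean element can therefore survive in only three ways.

*(i) It is flagged in Step 1.* If $|N|<2m'\sqrt n$, the number of such elements is negligible. Otherwise the number of clean elements among the first $\lceil2m'\sqrt n\rceil$ in the random order is hypergeometric, with mean $\mu\ge2m'|N|/\sqrt n\ge2m'$. By Chebyshev's inequality, it falls below $m'$ with probability at most $4/\mu\le\sqrt n/|N|$. The expected number flagged is again negligible.

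*(ii) It improves $B$ in Step 2.* Fix $k$ positions of $R$ and the elements in them. Suppose that more than $\varphi|N|/4$ clean elements improve the basis they form. For this basis to be optimal in $R$, the other $m-k$ positions must avoid all those elements. A union bound shows that the optimal basis of $R$ is improved by more than $\varphi|N|/4$ clean elements with probability at most

$$\binom mk(1-\varphi/4)^{m-k}\le\left(e\Gamma\,e^{-\varphi(\Gamma-1)/4}\right)^k .$$

Step 2 passes elements on at most once. By (3) and a union bound over rounds, case (ii) contributes at most $\varphi/2$ times the initial $|N|$ in expectation.

*(iii) It remains after $r$ rounds.* We show that each round disposes of at least $|N|/(1024\,\Gamma)$ clean elements in expectation. By the choice of $r$, case (iii) then contributes at most $\varphi/2$ times the initial $|N|$, which completes the proof. We may condition on Step 1 producing a sample, since otherwise nothing remains.

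Call a class **popular** if it contains at least $|N|/(16m)$ clean elements. Suppose first that fewer than $k/4$ classes are popular. The expected number of members of $R$ in the other classes is at most $k/16$. With probability at least $3/4$ there are at most $k/4$ such members, in which case Step 2 disposes of everything.

Now suppose that at least $k/4$ classes are popular. The variances of the sample frequencies of the classes sum to at most $1/m'$. With probability at least $1/2$, every frequency is therefore within $1/(64m)$ of the corresponding fraction of $N$.

Condition on a sequence of sample classes with this property, and assume that Step 2 does not stop the procedure. Each class in $T$ then has frequency at least $3/(64m)$. It thus occurs at least twice in the sample and contains at least $|N|/(32m)$ clean elements. The pairs $(w_j^0,w_j^1)$ are independent and uniformly distributed within their classes.

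For $j\in T$, let $v_j$ be a uniformly random clean element of class $j$. Fix $b$, and let $E_j(v)$ be the event that fewer than $k/64$ indices $i\in T-j$ satisfy $\rho_i(b)\ge\sigma_b(v)$. If $v_j$ is high, then $v_j\ne w_j^{b_j}$. Moreover $\sigma_b(v_j)>\theta_b$, because $\nu(v_j)<0$, and so $E_j(v_j)$ holds.

Given $S_b$ and the other pairs, an element $v_j\ne w_j^{b_j}$ has the same distribution as $w_j^{1-b_j}$. The numbers $\rho_i(b)$ with $i\ne j$ do not depend on either of these two elements. Hence

$$\sum_{j\in T}\Pr[v_j\text{ is high at }b]\le\sum_{j\in T}\Pr\big[E_j(w_j^{1-b_j})\big]\le\frac k{64}.$$

The last inequality holds because $\sigma_b(w_j^{1-b_j})=\rho_j(b)$, so at most $k/64$ of these events can occur together.

Averaging over $b$ and using Markov's inequality, we find that the expected number of $j\in T$ for which $v_j$ has rate at most $1/8$ is at least $k/8$. Such an element is selected with probability at least $1-e^{-u/128}\ge1/2$. The expected number of selected clean elements is thus at least

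$$\frac k{16}\cdot\frac{|N|}{32m}=\frac{|N|}{512\,\Gamma}.$$

Removing the conditioning loses at most a factor of two. □

### B.3 Proof of Proposition 2

Give each doctor one contract, so that the DA outcome is the maximizer of $f$. Let $k=\lfloor n/2\rfloor$. In an $n\times n$ matrix of indeterminates, let $\Delta_S$ be the minor with columns $S$ and the first $|S|$ rows, with $\Delta_\emptyset=1$. Following Dress and Wenzel (1992), we build payoff functions from valuations of these minors.

The minors with $|S|=k$ generate a field of transcendence degree $k(n-k)+1$ over $\mathbb Q$. Let $\mathcal Q$ be any family of at most $k(n-k)$ sets. Then some $k$-set $S_{\mathcal Q}$ has a minor that is transcendental over $\mathbb Q(\Delta_S:S\in\mathcal Q)$. The degree in this minor extends to the negative of a real valuation of the whole function field. Call the extension $\deg_{\mathcal Q}$. It is $0$ on the minors from $\mathcal Q$ and $1$ on $\Delta_{S_{\mathcal Q}}$.

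There are finitely many families, so we can choose $\varepsilon>0$ with $|\varepsilon\deg_{\mathcal Q}\Delta_S|\le1/2$ for all $\mathcal Q$ and $S$. Define

$$f_0(S)=2k|S|-|S|^2+\sum_{x\in S}w_x,\qquad f_{\mathcal Q}(S)=f_0(S)+\varepsilon\deg_{\mathcal Q}\Delta_S ,$$

where the weights $w_x\in(0,\varepsilon/n)$ are chosen so that all these functions are injective.

Each function satisfies the first condition of Property 3, because the quadratic term has second difference $-2$. The second condition follows from the identity

$$\Delta_{S+j}\Delta_{S+i+l}=\Delta_{S+i}\Delta_{S+j+l}+\Delta_{S+l}\Delta_{S+i+j}\qquad(i<j<l),$$

in which the largest of the three degrees must occur twice. Thus all the functions satisfy the assumptions of Theorem 1.

Suppose that a run on $f_0$ makes fewer than $k(n-k)=\lfloor n^2/4\rfloor$ evaluations and returns $Y$. Let $\mathcal Q$ consist of $Y$ and the evaluated sets. The same run occurs on $f_{\mathcal Q}$. However,

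$$f_{\mathcal Q}(S_{\mathcal Q})>k^2+\varepsilon>f_0(Y)=f_{\mathcal Q}(Y),$$

so its answer there is wrong. □
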